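\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\setlist[enumerate,itemize]{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\EDL}{\mathsf{EDL}_n}
\newcommand{\KD}{\mathsf{KD45}_n^L}
\newcommand{\KF}{\mathsf{K45}_n^L}
\newcommand{\Hsu}{\mathcal{H}_n^{\mathit{su}}}
\newcommand{\Hsut}{\mathcal{H}_n^{\mathit{sut}}}
\newcommand{\HL}{\mathcal{H}_\Lambda}
\newcommand{\ax}[1]{\textup{(#1)}}
\newcommand{\axs}[2]{\textup{(#1$_{#2}$)}}

\title{A Truth-Table Proof of Hypergraph Completeness\\ for Three Doxastic Logics}
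\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Van Ditmarsch, Gomes, Lehnherr, M\"uller and Studer proved that three logics of belief, with finitely many agents and local variables, are sound and complete for classes of directed hypergraph models. We give a shorter, finite proof that treats the three logics together. The countermodel to an unprovable formula is its own truth table, with the inconsistent rows deleted and the columns grouped by agent. This hypergraph is simple and uniform by construction. A single lemma yields the modal cases of the truth lemma and, for consistent belief, tail-completeness. We use neither Lindenbaum's lemma nor any result on Kripke models. The proof also shows that an unprovable formula with $m$ atomic or modal subformulas has a countermodel with at most $2^m$ hyperedges.\medskip

\noindent\textbf{Keywords:} Doxastic logic, epistemic logic, directed hypergraphs, completeness, finite model property.
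\end{abstract}

\section{Introduction}

A Kripke model takes possible worlds as given. \emph{Simplicial semantics} \cite{GLR} assembles them from the local states of the agents: a local state is a colored vertex, and a world is a set of compatible vertices. An agent knows whatever holds in all worlds containing her vertex. Goubault et al.~\cite{GKL} develop this idea for \emph{undirected hypergraphs}.

To account for false beliefs, van Ditmarsch et al.~\cite{DGLMS} pass to \emph{directed hypergraphs}. Every world is split into a tail and a head, and an agent believes whatever holds in all worlds having her vertex in the tail. Their main theorem states that the epistemic-doxastic system $\EDL$ is sound and complete for simple, $n$-uniform and tail-complete models \cite[Theorem~2]{DGLMS}. They obtain corresponding results for the doxastic systems $\KD$ and $\KF$ \cite[Theorem~3]{DGLMS}. Their proof builds a canonical hypergraph from maximally consistent sets, as Randrianomentsoa et al.~\cite{RDK} do for impure simplicial complexes. It must then show that such a set can be recovered from its vertices, and that the hypergraph induces the canonical accessibility relations. For a related semantics with variables on facets, Bjorndahl and Sink~\cite{BS} build a canonical Kripke model, make it proper by a product construction, and translate the result into a simplicial model. Sink~\cite{Sink} also passes through a canonical Kripke model, for a variant with literals on vertices.

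We prove the two theorems of \cite{DGLMS} by looking at the truth table of a single formula, with one column for each variable and each modal subformula. Every column belongs to exactly one agent. A row therefore falls into $n$ blocks, and we may read the row as a hyperedge and the blocks as its vertices. Nothing has to be recovered, because a row is the union of its blocks. Moreover, the rows accessible from a given row are singled out by one explicit conjunction. This reduces the modal part of the argument to introspection and one application of a standard derived rule.

Several ingredients are borrowed. Finite models made of consistent conjunctions are a classical tool of relational semantics; see Kozen and Parikh~\cite{KP}, Moss~\cite{Moss} and, for knowledge and belief, Halpern and Moses~\cite{HM}. Sorting formulas by agent is the basis of the language in \cite{GKL}. The rule that puts a vertex into the tail when its beliefs are true is taken from \cite{DGLMS}. Our contribution is the short proof that results from cutting the truth table into blocks.

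Sections~\ref{sec:prelim} and~\ref{sec:semantics} recall the proof systems and the models. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:comparison} compares it with the original one, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\Ag$ be a set of $n\geq 1$ agents. Each $a\in\Ag$ has a countable set $\Var_a$ of \emph{local variables}. These sets are pairwise disjoint, and $\Var$ is their union. The language $\mathcal{L}_B^K$ is given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid B_a\varphi \mid K_a\varphi \qquad (p\in\Var,\ a\in\Ag),
\]
with the usual abbreviations, and $\mathcal{L}_B$ is its fragment without the operators $K_a$.

\begin{table}[ht]
\centering\small
\caption{Axiom schemes. In \ax{Loc}, $p$ ranges over $\Var_a$.}\label{tab:axioms}
\smallskip
\begin{tabular}{ll@{\qquad}ll}
\hline
\axs{K}{B} & $B_a(\varphi\to\psi)\to(B_a\varphi\to B_a\psi)$ & \axs{K}{K} & $K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi)$\\
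\axs{D}{B} & $\neg B_a(\varphi\wedge\neg\varphi)$ & \axs{T}{K} & $K_a\varphi\to\varphi$\\
\axs{4}{B} & $B_a\varphi\to B_aB_a\varphi$ & \axs{4}{K} & $K_a\varphi\to K_aK_a\varphi$\\
\axs{5}{B} & $\neg B_a\varphi\to B_a\neg B_a\varphi$ & \axs{5}{K} & $\neg K_a\varphi\to K_a\neg K_a\varphi$\\
\ax{Loc} & $(p\to B_ap)\wedge(\neg p\to B_a\neg p)$ & \ax{SP} & $B_a\varphi\to K_aB_a\varphi$\\
 & & \ax{SN} & $\neg B_a\varphi\to K_a\neg B_a\varphi$\\
 & & \ax{KB} & $K_a\varphi\to B_a\varphi$\\
\hline
\end{tabular}
\end{table}

Each of the three systems of \cite{DGLMS} has all instances of classical tautologies and modus ponens. In addition:
\begin{itemize}
\item $\EDL$, over $\mathcal{L}_B^K$, has all schemes of Table~\ref{tab:axioms} and necessitation for each $K_a$ (from $\varphi$, infer $K_a\varphi$);
\item $\KD$, over $\mathcal{L}_B$, has the left column and necessitation for each $B_a$;
\item $\KF$ is $\KD$ without \axs{D}{B}.
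\end{itemize}
From now on, $\Lambda$ is any one of these systems, formulas are taken from its language, and $\vdash$ denotes provability in $\Lambda$. An \emph{$a$-box} $\Box$ is the operator $B_a$ or, if $\Lambda=\EDL$, either of $B_a$ and $K_a$. Every box admits necessitation; for $B_a$ in $\EDL$, use \ax{KB}. We therefore have the following standard rule, for any finite set $X=\{\gamma_1,\dots,\gamma_k\}$:
\begin{equation}\label{eq:R}\tag{R}
\text{if $\vdash\bigwedge X\to\theta$, and $\vdash\sigma\to\Box\gamma$ for all $\gamma\in X$, then $\vdash\sigma\to\Box\theta$.}
\end{equation}
To derive it, necessitate $\gamma_1\to(\cdots\to(\gamma_k\to\theta))$ and distribute $\Box$ over the implications.

\section{Hypergraph Semantics}\label{sec:semantics}

We next recall the models of \cite[Sect.~3]{DGLMS}. A \emph{directed hyperedge} $E$ is a pair of disjoint finite sets of vertices, its \emph{tail} $T(E)$ and its \emph{head} $H(E)$. Their union is written $U(E)$.

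\begin{definition}[Hypergraph Model]
A \emph{hypergraph model} consists of a non-empty set of vertices, a set of directed hyperedges on it, a color $\chi(v)\in\Ag$ for each vertex $v$, and a label $\ell(v)\subseteq\Var_{\chi(v)}$ for each vertex $v$. The map $\chi$ must be injective on every $U(E)$. The model is
\begin{itemize}
\item \emph{simple}, if $U(E)\subseteq U(F)$ implies $E=F$, for all hyperedges $E,F$;
\item \emph{$n$-uniform}, if $|U(E)|=n$ for all hyperedges $E$;
\item \emph{tail-complete}, if each vertex lies in some tail.
\end{itemize}
The class $\Hsu$ consists of the models with the first two properties, and $\Hsut$ of those with all three.
\end{definition}

\begin{definition}[Satisfaction]
A hyperedge $F$ is a \emph{$K_a$-successor} of $E$ if $U(E)\cap U(F)$ contains a vertex of color $a$, and a \emph{$B_a$-successor} of $E$ if $U(E)\cap T(F)$ contains one. Satisfaction in a model $M$ is defined by the classical clauses for $\neg$ and $\wedge$, together with:
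\begin{itemize}
\item $M,E\models p$ iff $p\in\ell(v)$ for some $v\in U(E)$;
\item $M,E\models\Box\theta$ iff $M,F\models\theta$ for every $\Box$-successor $F$ of $E$.
\end{itemize}
\end{definition}

Put $\HL:=\Hsu$ if $\Lambda=\KF$, and $\HL:=\Hsut$ otherwise. We write $\HL\models\varphi$ if $\varphi$ is satisfied at every hyperedge of every model in $\HL$.

\section{Soundness and Completeness}\label{sec:proof}

An \emph{$a$-prime} is a variable from $\Var_a$ or a formula $\Box\theta$, where $\Box$ is an $a$-box and $\theta$ is arbitrary. An \emph{$a$-literal} is an $a$-prime or the negation of one. Every formula is a Boolean combination of primes, and every prime belongs to exactly one agent.

\begin{proposition}[Soundness]\label{prop:sound}
If $\vdash\varphi$, then $\HL\models\varphi$.
\end{proposition}

\begin{proof}
In an $n$-uniform model, each hyperedge $E$ has exactly one vertex $v$ of color $a$. The $K_a$-successors of $E$ are the hyperedges containing $v$, and its $B_a$-successors are those with $v$ in the tail. This validates \axs{T}{K} and \ax{KB}, and also \axs{D}{B} if the model is tail-complete. The truth value of an $a$-literal $\lambda$ at $E$ depends only on $v$, which all these successors share. Hence $\lambda\to\Box\lambda$ is valid for every $a$-box $\Box$. This covers \ax{Loc} and the six introspection schemes. The schemes \axs{K}{B} and \axs{K}{K} and necessitation are sound because each box quantifies universally over successors, and the propositional part is classical.
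\end{proof}

The implications $\lambda\to\Box\lambda$ are also provable.

\begin{lemma}[Introspection]\label{lem:intro}
For every $a$-literal $\lambda$ and $a$-box $\Box$, we have $\vdash\lambda\to\Box\lambda$.
\end{lemma}

\begin{proof}
In $\KF$ and $\KD$, this is \ax{Loc}, \axs{4}{B} and \axs{5}{B}. In $\EDL$, we may assume $\Box=K_a$ by \ax{KB}. The modal literals are then covered by \axs{4}{K}, \axs{5}{K}, \ax{SP} and \ax{SN}. So let $\lambda\in\{p,\neg p\}$ with $p\in\Var_a$. By \eqref{eq:R} and \axs{D}{B}, we have $\vdash\neg(B_ap\wedge B_a\neg p)$, and thus $\vdash B_a\lambda\to\lambda$ by \ax{Loc}. Since $\vdash\lambda\to K_aB_a\lambda$ by \ax{Loc} and \ax{SP}, rule \eqref{eq:R} gives $\vdash\lambda\to K_a\lambda$.
\end{proof}

Now fix an unprovable formula $\varphi$. Let $P$ be the finite set of its prime subformulas, including those inside boxes. A \emph{$P$-formula} is a Boolean combination of members of $P$, so all subformulas of $\varphi$ are $P$-formulas. We put $\bot:=q\wedge\neg q$ for some variable $q\in P$, and $\bigwedge\emptyset:=\neg\bot$.

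A \emph{row} is a set $s$ obtained by choosing one of $\pi$ and $\neg\pi$ for each $\pi\in P$. It assigns a classical truth value to every $P$-formula $\theta$, with the members of $P$ treated as unanalyzed letters. We write $s\Vdash\theta$ if this value is true. Let $S$ be the set of \emph{consistent} rows, that is, rows $s$ with $\nvdash\neg\bigwedge s$.

\begin{fact}\label{fact:table}
Let $\theta$ be a $P$-formula.
\begin{enumerate}
\item If $s\Vdash\theta$ for all $s\in S$, then $\vdash\theta$.
\item If $s\in S$ and $\vdash\bigwedge s\to\theta$, then $s\Vdash\theta$.
\end{enumerate}
\end{fact}

\begin{proof}
The formula $\theta$ is tautologically equivalent to the conjunction of all $\neg\bigwedge s$, where $s$ is a row with $s\nVdash\theta$. In (1), each of these conjuncts is provable. In (2), $s\nVdash\theta$ would give $\vdash\theta\to\neg\bigwedge s$, and hence $\vdash\neg\bigwedge s$.
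\end{proof}

In particular, some $s\in S$ has $s\nVdash\varphi$, so $S$ is non-empty. For a row $s$, let the \emph{block} $s_a$ be the set of $a$-literals in $s$. For an $a$-box $\Box$, put $s/\Box:=\{\theta\mid\Box\theta\in s\}$. This is a set of $P$-formulas, and it depends only on $s_a$.

\begin{definition}[Table Model]
The \emph{table model} $M_\varphi$ has the vertices $(a,s_a)$ for $a\in\Ag$ and $s\in S$, with color $a$ and label $s_a\cap\Var$. For each $s\in S$, it has a hyperedge $E_s$ with
\[
U(E_s):=\{(a,s_a)\mid a\in\Ag\},\qquad
T(E_s):=\{(a,s_a)\mid a\in\Ag,\ s\Vdash\textstyle\bigwedge(s/B_a)\}.
\]
\end{definition}

Each $E_s$ has one vertex of each color. If $U(E_s)\subseteq U(E_t)$, then $s$ and $t$ have the same blocks, so $s=t$. Thus $M_\varphi\in\Hsu$. For $s,t\in S$, we call $t$ a $\Box$-successor of $s$ if $E_t$ is a $\Box$-successor of $E_s$.

\begin{example}
Let $\Lambda=\mathsf{EDL}_2$, $\Ag=\{a,b\}$, $p\in\Var_b$ and $\varphi=(B_ap\to K_ap)$. Three of the eight rows contradict \axs{T}{K} or \ax{KB}. The other five form the model below, where $u_{ij}$ and $v_k$ name the blocks of $a$ and $b$. The formula $\varphi$ fails in the second and third rows.
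\[
\begin{array}{cc|c|cc}
K_ap & B_ap & p & \text{tail} & \text{head}\\ \hline
1&1&1& \{u_{11},v_1\} & \emptyset\\
0&1&1& \{u_{01},v_1\} & \emptyset\\
0&1&0& \{v_0\} & \{u_{01}\}\\
0&0&1& \{u_{00},v_1\} & \emptyset\\
0&0&0& \{u_{00},v_0\} & \emptyset
\end{array}
\]
\end{example}

The next lemma is the heart of the proof.

\begin{lemma}[Successors]\label{lem:succ}
Let $s\in S$, let $\Box$ be an $a$-box and let $\theta$ be a $P$-formula.
\begin{enumerate}
\item If $\Box\theta\in s$, then $t\Vdash\theta$ for every $\Box$-successor $t$ of $s$.
\item If $t\Vdash\theta$ for every $\Box$-successor $t$ of $s$, then $\vdash\bigwedge s\to\Box\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X:=s_a\cup(s/\Box)$. We claim that the $\Box$-successors of $s$ are exactly the rows $t\in S$ with $t\Vdash\bigwedge X$. Indeed, $t\Vdash\bigwedge s_a$ means that $t_a=s_a$, in which case $t/\Box=s/\Box$. Hence
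\[
t\Vdash\textstyle\bigwedge X \quad\Longleftrightarrow\quad t_a=s_a \ \text{ and }\ t\Vdash\bigwedge(t/\Box).
\]
For $\Box=B_a$, the right side says that $(a,s_a)\in T(E_t)$. For $\Box=K_a$, its second condition always holds by \axs{T}{K} and Fact~\ref{fact:table}(2), so it says that $(a,s_a)\in U(E_t)$. This proves the claim.

Part (1) follows, since there $\theta\in X$. In part (2), the claim shows that $\bigwedge X\to\theta$ is true in all rows of $S$, so it is provable by Fact~\ref{fact:table}(1). Moreover, $\vdash\bigwedge s\to\Box\gamma$ for every $\gamma\in X$: by Lemma~\ref{lem:intro} if $\gamma\in s_a$, and because $\Box\gamma\in s$ otherwise. Now apply \eqref{eq:R}.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $s\in S$ and all subformulas $\psi$ of $\varphi$, we have $M_\varphi,E_s\models\psi$ iff $s\Vdash\psi$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. The labels on $E_s$ have union $s\cap\Var$, which settles the variables, and the Boolean cases are immediate. Let $\psi=\Box\theta$. By the induction hypothesis, $M_\varphi,E_s\models\Box\theta$ iff $t\Vdash\theta$ for all $\Box$-successors $t$ of $s$. This condition follows from $s\Vdash\Box\theta$ by Lemma~\ref{lem:succ}(1). It implies $s\Vdash\Box\theta$ by Lemma~\ref{lem:succ}(2) and Fact~\ref{fact:table}(2).
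\end{proof}

\begin{theorem}[Soundness and Completeness]\label{th:main}
For every $n\geq1$, the systems $\EDL$ and $\KD$ are sound and complete for $\Hsut$, and $\KF$ is sound and complete for $\Hsu$. That is, for each of these systems $\Lambda$ and each formula $\varphi$ of its language, $\vdash\varphi$ iff $\HL\models\varphi$. Moreover, an unprovable formula with $m$ prime subformulas fails in a finite model from $\HL$ with at most $2^m$ hyperedges.
\end{theorem}

\begin{proof}
Soundness is Proposition~\ref{prop:sound}. If $\nvdash\varphi$, then $\varphi$ is false in some row of $S$ by Fact~\ref{fact:table}(1), so it fails in $M_\varphi$ by Lemma~\ref{lem:truth}. This finite model lies in $\Hsu$ and has $|S|\leq2^m$ hyperedges.

It remains to check tail-completeness when $\Lambda$ contains \axs{D}{B}. Suppose that a vertex $(a,s_a)$, with $s\in S$, lies in no tail. Then $s$ has no $B_a$-successor, so Lemma~\ref{lem:succ}(2) gives $\vdash\bigwedge s\to B_a\bot$. By \axs{D}{B}, this contradicts $s\in S$.
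\end{proof}

\section{Comparison to the Canonical Model}\label{sec:comparison}

The proof in \cite[Sect.~4]{DGLMS} rests on seven lemmas. Our Lemma~\ref{lem:intro} is the syntactic content of their Lemma~4, and both proofs have a truth lemma. The savings occur in three places.

\emph{Simplicity.} A vertex in \cite{DGLMS} records an agent's variables and beliefs, but not her knowledge. Knowledge has to be reconstructed from belief, once in a separate induction on formulas (their Lemma~3) and once more for the accessibility relations (their Lemma~5). Our blocks partition the row, so both arguments disappear.

\emph{Witnesses.} The original proof uses the theory of maximally consistent sets (their Lemmas~1 and~2). It runs a consistency argument followed by a Lindenbaum extension for tail-completeness (their Lemma~6), and again in the modal step of the truth lemma (their Lemma~7). We never extend a set of formulas. Fact~\ref{fact:table} is just conjunctive normal form, and tail-completeness is the case $\theta=\bot$ of Lemma~\ref{lem:succ}.

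\emph{Cases.} Lemma~\ref{lem:succ} serves both modalities and all three systems, so no part of the construction has to be repeated or adapted.

\begin{remark}
The canonical model also satisfies every infinite consistent set of formulas. This is not part of the theorems stated in \cite{DGLMS}, but it follows from Theorem~\ref{th:main} by first-order compactness. View a model from $\HL$ as a structure on its hyperedges, with an equivalence relation $\approx_a$ (same $a$-vertex), a predicate $T_a$ (the $a$-vertex is in the tail), and a predicate for each variable. The variables of $a$ are $\approx_a$-invariant, and the intersection of the $\approx_a$ is equality. In the tail-complete case, every $\approx_a$-class meets $T_a$. Conversely, any structure with these first-order properties yields a model from $\HL$, whose vertices are the pairs $(a,C)$ with $C$ a class of $\approx_a$. The satisfaction clauses are first-order as well. Every finite subset of a consistent set is satisfiable by Theorem~\ref{th:main}, and hence so is the whole set.
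\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $\EDL$, $\KD$ and $\KF$, the consistent rows of a truth table already form a hypergraph countermodel of the required kind. This gives completeness and an exponential bound on countermodels in one argument. The construction depends on every column having a single owner. Global variables and group modalities have no such owner, and our proof does not cover them. It would be interesting to see whether it can be adapted to common belief, since common knowledge and belief are usually handled with finite constructions.

\end{document}
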